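# Sharp Comparison Inequalities for the Distributional Sliced-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional sliced-Wasserstein distance (DSW) maximizes an average of projected transport costs over slicing distributions whose mean absolute cosine is at most $C$. Nguyen, Ho, Pham and Bui showed that it lies within a factor $d^{1/p}$ of the max-sliced distance and induces the Wasserstein topology. We replace this factor by the optimal one for every dimension $d$, order $p$ and admissible $C$. For fixed $C$, the optimal factor is bounded in $d$. We also determine, up to numerical factors, how much DSW can change between any two values of $C$. Finally, we prove that $W_p\le K\,\mathrm{DSW}_p^{\min\{1/p,\,2/(d+2)\}}$ on the unit ball, with one numerical constant $K$ for all $d$, $p$ and $C$. The exponent is known to be optimal. Our bound removes the logarithmic loss at the critical order $p=(d+2)/2$, and does so for the sliced and max-sliced distances as well.

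## 1 Introduction

Optimal transport compares probability measures through the geometry of the space on which they live. The resulting Wasserstein distance $W_p$ is costly in high dimension, so it is often replaced by a distance built from one-dimensional projections. The sliced distance (SW) averages over all directions, and the max-sliced distance (Max-SW) keeps the best one. The distributional sliced distance (DSW) of Nguyen, Ho, Pham and Bui [13] optimizes over distributions of directions, which a parameter $C$ forces to spread out.

Two lines of work describe what these substitutes lose. The first compares sliced distances with one another. For DSW, the main comparison theorem of [13, Theorem 2] states that, when $C\ge1/d$,
$$d^{-1/p}\,\mathrm{SW}_p\le d^{-1/p}\,\mathrm{maxSW}_p\le \mathrm{DSW}_p(\cdot,\cdot;C)\le \mathrm{maxSW}_p\le W_p. \tag{1}$$
Together with [2], this shows that all four distances induce the same topology. The bounds in (1) do not depend on $C$, however, and the lower bounds degenerate with the dimension.

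The second line bounds $W_p$ by a power of a sliced distance for measures on a ball. For $\mathrm{SW}_1$, Bonnotte [5] obtained the exponent $1/(d+1)$, and Carlier, Figalli, Mérigot and Wang [6] found the optimal exponent $1/d$. For $\mathrm{maxSW}_1$, Bobkov and Götze [3] obtained $2/(d+2)$ with a numerical constant, and Niles-Weed and Shkrob [14] proved this exponent optimal.

The strongest result in this line is due to Zighem [20], who identified the supremum of the valid exponents for every $p$. The constants in those comparisons depend on $d$ and $p$. At the critical order $p=(d+2)/2$, the bound carries an extra logarithm, and the supremum is not shown to be attained. Quadratic transport in the plane is one of the critical cases.

**Our contributions.** We sharpen the comparison theorem of [13] in three ways.

1. We find the optimal constants between DSW and both SW and Max-SW. We also find the optimal constant in the upper bound by $W_p$, exactly for $p=1$ and $p\ge2$, and within a factor of two otherwise.
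2. We determine, up to numerical factors, the optimal constant between DSW at any two values of $C$. It follows that the Lagrangian relaxation of DSW overestimates it by a factor of at most $12^{1/p}$.
3. We bound $W_p$ by the optimal power of DSW at every order, including the critical one, with a constant independent of $d$, $p$ and $C$.

**Organization.** Section 2 recalls the distances. Section 3 states the results and explains the ideas behind them, and Section 4 lists what remains open. All proofs are in the supplement.

**Notation.** Throughout, $d\ge2$ and $1\le p<\infty$. We write $\|\cdot\|$ for the Euclidean norm and $B_R$ for the closed centered ball of radius $R$. The unit sphere $\mathbb S=\mathbb S^{d-1}$ carries the surface measure $d\theta$, of total mass $\omega$. If $X\sim\mu$, then $\mu_\theta$ is the law of $\theta^\top X$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. A constant is *numerical* if it depends on no parameter.

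## 2 Background

### 2.1 Wasserstein distance

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite $p$-th moments. Then $W_p^p(\mu,\nu)$ is the least value of $\int\|x-y\|^p\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. By Kantorovich duality, it is also the supremum of $\int f\,d\mu-\int h\,d\nu$ subject to $f(x)-h(y)\le\|x-y\|^p$. This supremum is attained when the supports are finite. On the line, the monotone coupling is optimal.

### 2.2 Sliced and max-sliced distances

We call $w(\theta)=W_p^p(\mu_\theta,\nu_\theta)$ the *profile* of $(\mu,\nu)$. It is a continuous, even, nonnegative function on $\mathbb S$, and
$$\mathrm{SW}_p^p(\mu,\nu)=\frac1\omega\int_{\mathbb S} w\,d\theta,\qquad \mathrm{maxSW}_p^p(\mu,\nu)=\max_{\mathbb S}w.$$

### 2.3 Distributional sliced-Wasserstein distance

For a probability measure $\sigma$ on $\mathbb S$, define the energy
$$\mathcal E(\sigma)=\iint|\theta^\top\theta'|\,d\sigma(\theta)\,d\sigma(\theta'),$$
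and let $\mathbb M_C=\{\sigma:\mathcal E(\sigma)\le C\}$. The distance of [13] is given by
$$\mathrm{DSW}_p^p(\mu,\nu;C)=V_C(w),\qquad V_C(w):=\sup_{\sigma\in\mathbb M_C}\int w\,d\sigma .$$
Identity (4) below shows that $\mathbb M_C$ is nonempty exactly when $C\ge1/d$. We therefore take $C\in[1/d,1]$. The choice $C=1$ gives Max-SW. The choice $C=1/d$ gives the best average over an orthonormal basis, a distance considered in [8].

## 3 Sharp Comparisons for Distributional Sliced-Wasserstein Distance

Our results are expressed through the quantities
$$\Delta_C=\sqrt{C-\frac1d},\qquad a_C=\frac1d+\sqrt{1-\frac1d}\;\Delta_C=\frac{1+\sqrt{(d-1)(dC-1)}}{d}.$$
The number $a_C$ is the larger root of $a^2+(1-a)^2/(d-1)=C$. It satisfies $\max\{C,\Delta_C\}\le a_C\le\sqrt C$.

### 3.1 Optimal constants

**Theorem 1.** *Let $d\ge2$, $p\ge1$ and $C\in[1/d,1]$.*

*(a) For all $\mu,\nu$ with finite $p$-th moments,*
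$$\max\Big\{a_C^{1/p}\,\mathrm{maxSW}_p(\mu,\nu),\ \mathrm{SW}_p(\mu,\nu)\Big\}\le\mathrm{DSW}_p(\mu,\nu;C)\le\mathrm{maxSW}_p(\mu,\nu).$$
*None of the three constants $a_C^{1/p}$, $1$, $1$ can be improved, even for smooth densities supported in $B_1$.*

*(b) Let $b$ be the least constant such that $\mathrm{DSW}_p(\cdot,\cdot;C)\le b^{1/p}W_p$. Then $b=a_C$ for $p\ge2$, and $b=\sqrt C$ for $p=1$. For $1<p<2$,*
$$\max\{d^{-p/2},a_C\}\le b\le d^{-p/2}+\Delta_C .$$

Appendix A.2 contains the proof. For $p\ge2$, the same constant is optimal on both sides:
$$a_C^{1/p}\,\mathrm{maxSW}_p\le\mathrm{DSW}_p(\cdot,\cdot;C)\le a_C^{1/p}\,W_p .$$
For example, when $C=0.1$ and $d=64\cdot64\cdot3$, we have $a_C>0.316$, whereas (1) uses $1/d<10^{-4}$.

For $p=2$ and $C=1/d$, the upper bound in (b) is the classical inequality of [7]. Bounds through the second-moment matrix of a slicing measure also appear in [12].

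The optimality in (a) comes from the fact that profiles satisfy no hidden constraints.

**Proposition 1.** *Fix $p\ge1$. Every continuous, even, nonnegative function on $\mathbb S$ is a uniform limit of profiles of pairs of smooth, compactly supported probability densities.*

We prove this in Appendix A.1. It turns the search for optimal constants between two slicing rules into an extremal problem on the sphere.

### 3.2 Dependence on the regularizing constant

Since Max-SW is DSW with parameter $1$, Theorem 1(a) compares the parameters $C$ and $1$. The next result treats every pair.

**Theorem 2.** *Let $1/d\le C<C'\le1$, and let $\kappa$ be the largest constant such that*
$$\mathrm{DSW}_p^p(\cdot,\cdot;C)\ge\kappa\,\mathrm{DSW}_p^p(\cdot,\cdot;C').$$
*Then $\kappa$ does not depend on $p$, and*
$$\max\Big\{\frac1d,\frac t{12}\Big\}\le\kappa\le\frac1d+3t,\qquad\text{where } t=\sqrt{\frac{dC-1}{dC'-1}}.$$

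Thus the relevant scale for the parameter is the excess $dC-1$. In particular, $\kappa=1/d$ whenever $C=1/d$, however close $C'$ is to $C$. The proof, in Appendix A.3, combines random thinning with the pipage rounding of Ageev and Sviridenko [1].

In practice DSW is computed through a penalized problem [13]. With the best multiplier, its value is
$$\mathrm{DSW}_p^*(\mu,\nu;C)=\inf_{\lambda\ge0}\,\sup_\sigma\Big\{\Big(\int w\,d\sigma\Big)^{1/p}-\lambda\big(\mathcal E(\sigma)-C\big)\Big\}.$$
The energy is not convex, so strong duality cannot be taken for granted. Theorem 2 bounds the gap uniformly in the dimension.

**Corollary 1.** *For $C>1/d$, we have $\mathrm{DSW}_p\le\mathrm{DSW}_p^*\le12^{1/p}\,\mathrm{DSW}_p$.*

### 3.3 Equivalence to the Wasserstein distance

We now quantify the topological equivalence. Set
$$s=\frac{d+2}2,\qquad\alpha=\frac1{\max\{p,s\}},\qquad S_p(\mu,\nu)=\Big(\frac1\omega\int_{\mathbb S}W^2_{\min\{p,2\}}(\mu_\theta,\nu_\theta)\,d\theta\Big)^{1/2}.$$
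We always have $S_p\le\mathrm{maxSW}_p$. For $p\ge2$, we also have $S_p=\mathrm{SW}_2\le\mathrm{SW}_p$.

**Theorem 3.** *There is a numerical constant $K$ such that, for all $d\ge2$, $p\ge1$, $C\in[1/d,1]$ and all probability measures $\mu,\nu$ on $B_R$,*
$$W_p(\mu,\nu)\le K R^{1-\alpha}S_p(\mu,\nu)^\alpha\le2KR^{1-\alpha}\,\mathrm{DSW}_p(\mu,\nu;C)^\alpha. \tag{2}$$

The proof occupies Appendix B. The value of $\alpha$ is not new. By [20, Theorem 1.1], no larger exponent is valid for $\mathrm{maxSW}_p$, and hence none is valid for $\mathrm{DSW}_p$. What Theorem 3 adds is the uniform constant and the critical case
$$W_s^s(\mu,\nu)\le K^sR^{d/2}\,\mathrm{SW}_2(\mu,\nu). \tag{3}$$
For comparison, [20] gives $W_s^s\le K_d\,\delta\log(e+1/\delta)$ on $B_1$, with $\delta=\mathrm{SW}_s$ or $\mathrm{maxSW}_s$. Inequality (3) shows that the two optimal exponents of [20, Theorem 1.1] are attained in the only case left open by that theorem. In the plane it reads $W_2^2\le K^2R\,\mathrm{SW}_2$.

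As in [5, 6, 20], we write a test function as an integral of ridge functions. The argument of [20] bounds their global Lipschitz constants one scale at a time. At the critical order, every scale then contributes equally, which produces the logarithm. We instead use the Lipschitz constant *at the projection of a fixed point*. Its mean square over directions is controlled, across all scales at once, by the Poisson maximal function on the sphere.

The test function is obtained by inserting a smooth function between two Kantorovich potentials. This step is in the spirit of Ilmanen's insertion lemma [11] and of the Wasserstein–Zolotarev inequalities of Rio [15] and Bołbotowski and Bouchitté [4]. We estimate the test function by the maximal-function duality that Fefferman and Stein [9] used for Marcinkiewicz integrals.

## 4 Conclusion

We have found the optimal constants relating DSW to the sliced and max-sliced distances, and the sharp order of its dependence on the regularizing constant. We have also shown that DSW controls $W_p$ with the optimal exponent, without logarithms and uniformly in all parameters. The exact value of $b$ for $1<p<2$ and of $\kappa$ for general $C,C'$ remain open. We have not tried to optimize $K$.

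---

# Supplement to "Sharp Comparison Inequalities for the Distributional Sliced-Wasserstein Distance"

Appendix A proves Proposition 1, Theorems 1 and 2, and Corollary 1. Appendix B proves Theorem 3.

## A Proofs of the Linear Comparisons

### A.1 Proof of Proposition 1

By the Stone–Weierstrass theorem, every continuous even function on $\mathbb S$ is a uniform limit of even polynomials. On $\mathbb S$, these can be made homogeneous by multiplying their terms by powers of $\|x\|^2$. It therefore suffices to approximate $|P|^p$, where $P$ is a real homogeneous polynomial of degree $2m\ge2$.

Let $\rho$ be a smooth radial probability density that is positive exactly on the interior of $B_2$. Let $\chi\ge0$ be smooth, radial, nonzero and supported in $B_1$. For small $\tau>0$, both
$$\mu=\rho\qquad\text{and}\qquad\nu=\rho+\tau P(\partial)\chi$$
are probability densities.

Let $\rho_1$ and $\chi_1$ be the one-dimensional marginals of $\rho$ and $\chi$, which do not depend on the direction. Taking Fourier transforms shows that $\nu_\theta$ has density $\rho_1+\lambda\chi_1^{(2m)}$, where $\lambda=\tau P(\theta)$. Let $F$ be the distribution function of $\rho_1$, and put $G=\chi_1^{(2m-1)}\not\equiv0$.

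The monotone map from $\nu_\theta$ to $\mu_\theta$ is $F^{-1}\circ(F+\lambda G)$. It is the identity on $(-2,2)\setminus[-1,1]$. On $[-1,1]$ it equals $x+\lambda G(x)/\rho_1(x)+O(\lambda^2)$ uniformly. Hence, uniformly in $\theta$,
$$W_p(\mu_\theta,\nu_\theta)=\gamma\tau|P(\theta)|+O(\tau^2),\qquad\gamma^p=\int_{-1}^1|G|^p\rho_1^{1-p}>0.$$
Dilating both measures by $1/(\gamma\tau)$ and letting $\tau\to0$ proves the proposition. ∎

### A.2 Proof of Theorem 1

For a probability measure $\sigma$ on $\mathbb S$, define
$$\Sigma=\int\theta\theta^\top d\sigma,\qquad U(\theta)=\int|\theta^\top\theta'|\,d\sigma(\theta'),\qquad D=\iint\big(|\theta^\top\theta'|-|\theta^\top\theta'|^2\big)\,d\sigma\,d\sigma\ge0.$$
We have $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|_F^2=\iint|\theta^\top\theta'|^2\,d\sigma\,d\sigma$. The computation behind the Welch bound [19] then gives
$$\mathcal E(\sigma)=\frac1d+\|\Sigma-\mathrm{Id}/d\|_F^2+D. \tag{4}$$

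**Lemma 1.** *Let $\sigma\in\mathbb M_C$.*

*(i) For every $e\in\mathbb S$, we have $\sigma(\{\pm e\})\le e^\top\Sigma e\le a_C$.*

*(ii) If $\varphi:\mathbb S\to[0,1]$ is Borel and $J=\int\varphi\, U\,d\sigma$, then*
$$J\le\frac1d\int\varphi\,d\sigma+\Delta_C\sqrt J.$$

*Proof.* The first inequality in (i) is immediate. For the second, (4) and the Cauchy–Schwarz inequality give
$$e^\top\Sigma e-\frac1d=\langle\Sigma-\mathrm{Id}/d,\ ee^\top-\mathrm{Id}/d\rangle\le\Delta_C\sqrt{1-1/d}.$$

For (ii), define $\Sigma_\varphi$ and $D_\varphi$ by inserting the factor $\varphi(\theta)$ into the integrals for $\Sigma$ and $D$. Then $0\preceq\Sigma_\varphi\preceq\Sigma$ and $0\le D_\varphi\le D$, so
$$J=\langle\Sigma_\varphi,\Sigma\rangle+D_\varphi\ge\|\Sigma_\varphi\|_F^2+D_\varphi.$$
Using Cauchy–Schwarz and (4) again,
$$J-\frac1d\int\varphi\,d\sigma=\langle\Sigma_\varphi,\Sigma-\mathrm{Id}/d\rangle+D_\varphi\le\|\Sigma_\varphi\|_F\|\Sigma-\mathrm{Id}/d\|_F+\sqrt{D_\varphi D}\le\Delta_C\sqrt J.\qquad∎$$

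We also need a limiting statement. For a finite symmetric set $E\subset\mathbb S$, let $w_n^E=(1-n\operatorname{dist}(\cdot,E))_+$. Then
$$\lim_{n\to\infty}V_C(w_n^E)\le\sup_{\sigma\in\mathbb M_C}\sigma(E). \tag{5}$$
Indeed, $\mathbb M_C$ is weakly compact, so maximizers for $V_C(w_n^E)$ converge along a subsequence to some $\sigma\in\mathbb M_C$. Since $w_n^E$ decreases in $n$, the limit in (5) is at most $\int w_k^E\,d\sigma$ for every $k$. Letting $k\to\infty$ gives (5).

**Proof of (a).** Let $e_1$ maximize $w$, and extend it to an orthonormal basis $e_1,\dots,e_d$. The measure
$$\sigma_*=a_C\delta_{e_1}+\frac{1-a_C}{d-1}\sum_{i=2}^d\delta_{e_i}$$
has energy $C$, so $V_C(w)\ge a_C\max w$. The uniform distribution on any orthonormal basis belongs to $\mathbb M_C$. Averaging over a Haar-distributed basis gives $V_C(w)\ge\omega^{-1}\int w\,d\theta$. The bound $V_C(w)\le\max w$ is clear.

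For two distinct radial densities, $w$ is a positive constant, so the last two bounds are equalities. For the first bound, take $E=\{\pm e\}$. Then $\max w_n^E=1$, while $\lim_nV_C(w_n^E)\le a_C$ by (5) and Lemma 1(i). The functional $V_C$ is $1$-Lipschitz for the uniform norm. Proposition 1 therefore gives smooth pairs for which $\mathrm{DSW}_p^p/\mathrm{maxSW}_p^p$ tends to $a_C$. A dilation moves each pair into $B_1$ without changing this ratio.

**Proof of (b).** We claim that
$$b=\sup_{\sigma\in\mathbb M_C,\ e\in\mathbb S}\int|e^\top\theta|^p\,d\sigma(\theta).$$
Projecting an optimal coupling of $\mu$ and $\nu$ proves "$\le$". The pairs $(\delta_0,\delta_e)$ prove "$\ge$".

We first bound $b$ from below. The choice $(\sigma_*,e_1)$ gives $b\ge a_C$. The uniform distribution on a basis, with $e=d^{-1/2}\sum_ie_i$, gives $b\ge d^{-p/2}$. When $p=1$, the measure $\sigma_*$ with the unit vector $e=C^{-1/2}\int\theta\,d\sigma_*$ gives $b\ge\sqrt C$.

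For the upper bounds, fix $\sigma\in\mathbb M_C$ and $e\in\mathbb S$, and let $m=\int|e^\top\theta|^p\,d\sigma$. If $p\ge2$, then $m\le e^\top\Sigma e\le a_C$.

If $p<2$, put $\varphi(\theta)=|e^\top\theta|^{2p-2}$, with $\varphi\equiv1$ when $p=1$. By the arithmetic–geometric mean inequality,
$$m^2\le\Big\|\int\operatorname{sgn}(e^\top\theta)\sqrt{\varphi(\theta)}\,\theta\,d\sigma\Big\|^2\le\iint\sqrt{\varphi(\theta)\varphi(\theta')}\,|\theta^\top\theta'|\,d\sigma\,d\sigma\le\int\varphi\, U\,d\sigma=:J.$$
For $p=1$ this gives $m^2\le C$.

For $1<p<2$, we may assume that $m\ge d^{-p/2}$. Jensen's inequality gives $\int\varphi\,d\sigma\le m^{2-2/p}$. Lemma 1(ii) then yields
$$m\le\sqrt J\le\Delta_C+\frac{m^{2-2/p}}{d\sqrt J}\le\Delta_C+\frac{m^{1-2/p}}d\le\Delta_C+d^{-p/2}.\qquad∎$$

### A.3 Proofs of Theorem 2 and Corollary 1

By Proposition 1, $\kappa$ is the largest constant such that $V_C(w)\ge\kappa V_{C'}(w)$ for all continuous even $w\ge0$. In particular, it does not depend on $p$. Write $\Delta=\Delta_C$ and $\Delta'=\Delta_{C'}$, so that $t=\Delta/\Delta'$.

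**Upper bound.** Let $\zeta=\min\{\Delta'^2,1/2\}$, so that $\zeta(1-\zeta)\ge\Delta'^2/4$. Choose unit vectors $u_1,\dots,u_d$ with $u_i^\top u_j=\zeta$ for $i\ne j$, and let $E=\{\pm u_1,\dots,\pm u_d\}$. The uniform distribution on the $u_i$ has energy at most $1/d+\zeta\le C'$. Hence $V_{C'}(w_n^E)=1$.

Now let $\sigma\in\mathbb M_C$. Put $m_i=\sigma(\{\pm u_i\})\le a_C$ and $m=\sum_im_i$. By (4),
$$\Delta^2\ge D\ge\zeta(1-\zeta)\sum_{i\ne j}m_im_j\ge\frac{\Delta'^2}4\,m(m-a_C).$$
Thus $m\le a_C+2t\le1/d+3t$. By (5), $\kappa\le1/d+3t$.

**Lower bound.** Fix $w$ and let $V=V_C(w)$. We know that $\max w\le dV$, so $\kappa\ge1/d$. From now on, assume that $t>0$.

*Step 1: rounding.* Take any $\theta_1,\dots,\theta_k\in\mathbb S$ with $k\le d$, and set
$$X=\sum_iw(\theta_i),\qquad Y=\sum_{i\ne j}|\theta_i^\top\theta_j|.$$
We claim that
$$X\le2dV\sqrt{1+Y/(d\Delta)^2}. \tag{6}$$
We may discard the indices with $w(\theta_i)=0$. For $x\in[0,1]^k$, let $Q(x)=\sum_{i\ne j}x_ix_j|\theta_i^\top\theta_j|$. Start with every coordinate equal to $\lambda=(1+Y/(d\Delta)^2)^{-1/2}$, so that $Q(x)\le(d\Delta)^2$.

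Suppose that two coordinates $x_i,x_j$ lie in $(0,1)$. Vary them as $x_i+\tau w(\theta_j)$ and $x_j-\tau w(\theta_i)$. This preserves $\sum_lx_lw(\theta_l)$, and $Q$ is concave in $\tau$. At one endpoint of the allowed range of $\tau$, the value of $Q$ is no larger, and there are fewer fractional coordinates.

Repeat until at most one fractional coordinate remains, and let $T=\{i:x_i=1\}$. Then
$$Q(\mathbf 1_T)\le(d\Delta)^2,\qquad\lambda X\le\sum_{i\in T}w(\theta_i)+\max w.$$
Append to $(\theta_i)_{i\in T}$ another $d-|T|$ orthonormal vectors, orthogonal to its span. The uniform distribution on the resulting list has energy $1/d+Q(\mathbf 1_T)/d^2\le C$. Hence $\sum_{i\in T}w(\theta_i)\le dV$, and (6) follows.

*Step 2: thinning.* Let $\sigma\in\mathbb M_{C'}$, with its associated $U$ and $D$. Put $H=\{U>2/d\}$ and $J=\int_HU\,d\sigma$. Lemma 1(ii) with $\varphi=\mathbf 1_H$ gives $J\le J/2+\Delta'\sqrt J$, so $J\le4\Delta'^2$.

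Draw $\theta_1,\dots,\theta_d$ independently from $\sigma$. Given these vectors, mark each pair $j<i$ independently with probability $|\theta_i^\top\theta_j|$. Keep the index $i$ if $\theta_i\in H$, or if no pair $(j,i)$ with $j<i$ is marked. Let $X$ and $Y$ refer to the kept vectors.

Given $\theta_i\notin H$, the index $i$ is kept with probability $(1-U(\theta_i))^{i-1}\ge(1-2/d)^{i-1}$. Therefore
$$\mathbb EX\ge\sum_{i=1}^d\Big(1-\frac2d\Big)^{i-1}\int w\,d\sigma\ge\frac d2(1-e^{-2})\int w\,d\sigma.$$
A pair $j<i$ contributes to $Y$ only if $\theta_i\in H$ or the pair is unmarked. Therefore
$$\mathbb EY\le d^2(J+D)\le5d^2\Delta'^2.$$
Taking expectations in (6) and using Jensen's inequality, we obtain
$$\frac d2(1-e^{-2})\int w\,d\sigma\le2dV\sqrt{1+5/t^2}\le\frac{2\sqrt6\,dV}t.$$
Since $(1-e^{-2})/(4\sqrt6)>1/12$, this proves $\kappa\ge t/12$. ∎

**Proof of Corollary 1.** The first inequality is weak duality. For the second, let $L=12^{1/p}\,\mathrm{DSW}_p(\mu,\nu;C)$. Given any $\sigma$, put $z=(\mathcal E(\sigma)-1/d)/\Delta_C^2\ge0$. We claim that
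$$\Big(\int w\,d\sigma\Big)^{1/p}\le L\Big(1+\frac{z-1}{2p}\Big).$$
If $z\le1$, this follows from $\sigma\in\mathbb M_C$ and $(1-\frac1{2p})^p\ge\frac12$. If $z>1$, Theorem 2 bounds the left side by $Lz^{1/(2p)}$, and the claim follows by concavity. The multiplier $\lambda=L/(2p\Delta_C^2)$ now gives $\mathrm{DSW}_p^*\le L$. ∎

## B Proof of Theorem 3

By scaling we take $R=1$. Until the end of Appendix B.4, we assume that $1\le p\le s$. Note that $2\le s\le d$.

In this appendix, **$A\lesssim B$ means $A\le K_0^dB$ for a numerical constant $K_0$.** Such factors become numerical when we take an $s$-th root at the end. For instance, $6^p\lesssim1$ and $d\lesssim1$. Stirling's formula gives $\omega\lesssim d^{-d/2}$, and hence
$$\omega d^s\lesssim1. \tag{7}$$

### B.1 Classical tools

We use the Fourier transform $\hat u(\xi)=\int e^{-i\xi^\top z}u(z)\,dz$, and write $\Lambda^s$ for the multiplier $\|\xi\|^s$. We rely on four standard facts.

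**(F1)** Let $M$ be the centered Hardy–Littlewood maximal operator. Then $\|MF\|_q\lesssim\|F\|_q$ for $q\in\{4/3,2\}$. If $\Psi\ge0$ is radial and nonincreasing, then $|\Psi*F|\le\|\Psi\|_1MF$. See [10, §2.1].

**(F2)** If $u\in C_c^\infty(\mathbb R^d)$ and $z\notin\operatorname{supp}u$, then
$$\Lambda^su(z)=c_{d,s}\int\frac{u(z')\,dz'}{\|z-z'\|^{d+s}},\qquad c_{d,s}=\frac{2^s\,\Gamma(\frac{d+s}2)}{\pi^{d/2}\,\Gamma(-\frac s2)},$$
where $c_{d,s}=0$ if $s$ is an even integer [10, §2.4.3]. The reflection formula gives $1/|\Gamma(-s/2)|\le\Gamma(1+s/2)$. Hence $|c_{d,s}|\lesssim d^{d/2+s}\lesssim d^s/\omega$.

**(F3)** Let $Y$ be a spherical harmonic of degree $\ell$, and let $k=\ell+d/2-1$. For $\lambda,\varepsilon>0$,
$$\int_{\mathbb S}e^{-i\lambda\theta^\top\theta'}Y(\theta')\,d\theta'=(2\pi)^{d/2}i^{-\ell}\lambda^{1-d/2}J_k(\lambda)Y(\theta),$$
$$\int_0^\infty e^{-\varepsilon\lambda}J_k(\lambda)\,d\lambda=\frac{(\sqrt{1+\varepsilon^2}-\varepsilon)^k}{\sqrt{1+\varepsilon^2}},$$
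where $J_k$ is the Bessel function; see [17, Ch. IV] and [18, §13.2]. The uniform probability density on $B_1$ has Fourier transform $\Gamma(\frac d2+1)(2/\|\xi\|)^{d/2}J_{d/2}(\|\xi\|)$. Since $|J_{d/2}|\le1$, its modulus is at most $(d/\|\xi\|)^{d/2}$.

**(F4)** Let $P_\zeta$ be the Poisson operator on $\mathbb S$, which multiplies harmonics of degree $\ell$ by $\zeta^\ell$. Then
$$\Big\|\sup_{0<\zeta<1}|P_\zeta F|\Big\|_{L^2(\mathbb S)}\le K_0\|F\|_{L^2(\mathbb S)}$$
with $K_0$ numerical. This is Stein's maximal theorem [16, Ch. III] for the symmetric Markov semigroup $(P_{e^{-t}})_{t>0}$.

### B.2 Pointwise Lipschitz constants of ridge functions

For $u\in C_c^\infty(\mathbb R^d)$, Fourier inversion in polar coordinates gives
$$u(z)=\int_{\mathbb S}\psi_\theta(\theta^\top z)\,d\theta,\qquad\psi_\theta(t)=(2\pi)^{-d}\int_0^\infty e^{i\lambda t}\hat u(\lambda\theta)\lambda^{d-1}\,d\lambda.$$
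Define
$$L(\theta,z)=\sup_{t\ne0}\frac{|\psi_\theta(\theta^\top z+t)-\psi_\theta(\theta^\top z)|}{|t|},$$
and the two seminorms
$$N_1(u)=\sup_{z\in B_1}\|L(\cdot,z)\|_{L^2(\mathbb S)},\qquad N_2(u)=\Big\|\sup_{z\in B_1}L(\cdot,z)\Big\|_{L^2(\mathbb S)}.$$

**Lemma 2.** *Let $\beta=\max\{2/p-1,0\}$ and $g=\Lambda^su$. For probability measures $\mu,\nu$ on $B_1$,*
$$\Big|\int u\,d(\mu-\nu)\Big|\le\sqrt\omega\,N_1(u)^{1-\beta}N_2(u)^\beta\,S_p(\mu,\nu). \tag{8}$$
*Moreover,*
$$N_1(u)\lesssim\|g\|_2+\sup_{z\in B_1}\int_0^\infty\rho^{d/2-1}\|g(z+\rho\,\cdot)\|_{L^2(\mathbb S)}\,d\rho. \tag{9}$$

*Proof.* Let $q=\min\{p,2\}$. Its conjugate exponent satisfies $1/q'=(1-\beta)/2$. Applying Hölder's inequality to an optimal coupling of $\mu_\theta$ and $\nu_\theta$ gives
$$\Big|\int\psi_\theta\,d(\mu_\theta-\nu_\theta)\Big|\le W_q(\mu_\theta,\nu_\theta)\,\|L(\theta,\cdot)\|_{L^{q'}(\mu)}.$$
The last factor is at most $\|L(\theta,\cdot)\|_{L^2(\mu)}^{1-\beta}\sup_{z\in B_1}L(\theta,z)^\beta$. By Tonelli's theorem, $\int\|L(\theta,\cdot)\|_{L^2(\mu)}^2\,d\theta\le N_1(u)^2$. Integrating in $\theta$ and using Hölder's inequality again proves (8).

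For (9), translating $u$ reduces the problem to bounding $\|L(\cdot,0)\|_{L^2(\mathbb S)}$. Let $m(x)=(e^{ix}-1)/(ix)$. Since $d-s=d/2-1$,
$$\frac{\psi_\theta(t)-\psi_\theta(0)}{it}=(2\pi)^{-d}\int_0^\infty m(\lambda t)\,\hat g(\lambda\theta)\lambda^{d/2-1}\,d\lambda.$$
We compare this integral with
$$A_\varepsilon(\theta)=\int_0^\infty e^{-\varepsilon\lambda}\hat g(\lambda\theta)\lambda^{d/2-1}\,d\lambda,\qquad\varepsilon=|t|.$$
We have $|m(x)-e^{-|x|}|\le3\min\{|x|,1/|x|\}$ and $\int_0^\infty\min\{x,1/x\}^2\,dx/x=1$. The Cauchy–Schwarz inequality for the measure $d\lambda/\lambda$ therefore gives
$$(2\pi)^dL(\theta,0)\le3\Big(\int_0^\infty|\hat g(\lambda\theta)|^2\lambda^{d-1}\,d\lambda\Big)^{1/2}+\sup_{\varepsilon>0}|A_\varepsilon(\theta)|.$$
By Plancherel's theorem, the first term has $L^2(\mathbb S)$ norm $3(2\pi)^{d/2}\|g\|_2$.

It remains to bound the second term. The function $g$ is bounded, and it is integrable by (F2). Write $\hat g$ as an integral in polar coordinates, use Fubini's theorem, and substitute $\lambda\mapsto\lambda/\rho$. This gives
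$$A_\varepsilon=\int_0^\infty\rho^{d/2-1}\,T_{\varepsilon/\rho}[g(\rho\,\cdot)]\,d\rho,$$
where
$$T_\varepsilon F(\theta)=\int_0^\infty e^{-\varepsilon\lambda}\lambda^{d/2-1}\int_{\mathbb S}e^{-i\lambda\theta^\top\theta'}F(\theta')\,d\theta'\,d\lambda.$$
Let $\mathcal U$ be the unitary operator on $L^2(\mathbb S)$ that multiplies harmonics of degree $\ell$ by $i^{-\ell}$. By (F3), on every spherical harmonic,
$$T_\varepsilon=(2\pi)^{d/2}\frac{\zeta^{d/2-1}}{\sqrt{1+\varepsilon^2}}\,P_\zeta\,\mathcal U,\qquad\zeta=\sqrt{1+\varepsilon^2}-\varepsilon\in(0,1).$$
Both sides are bounded operators from $L^2(\mathbb S)$ to $C(\mathbb S)$, so they agree on all of $L^2(\mathbb S)$. Now (F4) gives $\|\sup_\varepsilon|T_\varepsilon F|\|_{L^2(\mathbb S)}\lesssim\|F\|_{L^2(\mathbb S)}$. Minkowski's integral inequality completes the proof of (9). ∎

### B.3 A smooth test function

**Lemma 3.** *Let $\mu,\nu$ have finite disjoint supports in $B_1$, and let $n\ge0$ be an integer. There is $u\in C_c^\infty(\mathbb R^d)$ such that*
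$$W_p^p(\mu,\nu)\le4(3\cdot2^{-n})^p+\int u\,d(\mu-\nu) \tag{10}$$
*and*
$$N_1(u)\lesssim\sqrt\omega\,d^s2^{n(s-p)}. \tag{11}$$
*If $p<2$, then also*
$$N_2(u)\lesssim(2-p)^{-1}\sqrt\omega\,d^s2^{n(s-p)}. \tag{12}$$

*Proof.*

**Step 1: separating the potentials.** Let $f$ on $\operatorname{supp}\mu$ and $h$ on $\operatorname{supp}\nu$ be optimal Kantorovich potentials, as in Section 2.1. Since $W_p>0$, some pair satisfies $f(x)\ge h(y)$. Define
$$r(z)=\min\big\{\max(\|z-x\|,\|z-y\|):\ x\in\operatorname{supp}\mu,\ y\in\operatorname{supp}\nu,\ f(x)\ge h(y)\big\}.$$
This function is $1$-Lipschitz and satisfies $r(z)\ge\|z\|-1$. Since the supports are disjoint, $\inf r>0$.

Let $\bar f(z)$ be the maximum of $f$, and $\bar h(z)$ the minimum of $h$, on the closed ball with center $z$ and radius $r(z)$. Define $f^\circ(z)$ and $h^\circ(z)$ in the same way on the open ball, with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The definition of $r$ gives $\bar h\le\bar f$ and $f^\circ<h^\circ$. Hence the Borel function $c=\max\{f^\circ,\bar h\}$ satisfies
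$$f^\circ\le c\le h^\circ,\qquad\bar h\le c\le\bar f. \tag{13}$$
In particular, $c(z)-c(z')\le\bar f(z)-\bar h(z')$. The constraint on the potentials then yields
$$|c(z)-c(z')|\le\min\{2,\ r(z)+r(z')+\|z-z'\|\}^p. \tag{14}$$
After adding the same constant to $f$ and $h$, we may assume that $|c|\le2^p$.

We shall also need the estimate
$$|c(z)-c(z')|\le6^p\Big(r(z)^p+\int_{[z',z]}r^{p-1}\Big), \tag{15}$$
where the integral is with respect to length. To prove it, walk from $z'$ to $z$ along the segment. From the current point $z_i$, take a step of length $r(z_i)/2$, except that the last step may be shorter. The walk is finite because $\inf r>0$.

Along each step, $r$ stays between $r(z_i)/2$ and $3r(z_i)/2$. By (14), the step changes $c$ by at most $(3r(z_i))^p$. For a full step, this is at most $6^p$ times the integral of $r^{p-1}$ over the step. For the last step, it is at most $6^pr(z)^p$. Summing proves (15).

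**Step 2: the mollifiers.** For $j\ge0$, let $\eta_j$ be the uniform probability density on $B_{2^{-j-1}}$, and let $\phi_j=\eta_j*\eta_{j+1}*\cdots$. Then $\phi_j$ is a radial probability density supported in $B_{2^{-j}}$, and
$$\phi_j=\eta_j*\phi_{j+1},\qquad\phi_j(z)=2^{jd}\phi_0(2^jz).$$
By (F3), $\hat\phi_0$ decays faster than every power, so $\phi_0$ is smooth. Its first six factors give
$$|\hat\phi_0(\xi)|\le\min\{1,(64d/\|\xi\|)^{3d}\}. \tag{16}$$
Fourier inversion then gives $\|\Lambda^s\phi_0\|_\infty\lesssim\omega d^{d+s}\lesssim d^s/\omega$. Combining this with (F2) for $\|z\|\ge2$, we obtain
$$|\Lambda^s\phi_0(z)|\lesssim d^s\omega^{-1}(1+\|z\|)^{-d-s}.$$
The right side is radial and decreasing, with integral at most $d^s$. Therefore (F1) and scaling give, for $F\ge0$,
$$|\Lambda^s\phi_j|*F\lesssim d^s2^{js}\,MF. \tag{17}$$

**Step 3: smoothing $c$ at the local scale $r$.** Starting from $m_0=\mathbf 1_{B_2}$, define
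$$m_j^+=m_j\mathbf 1_{\{r>2^{-j}\}},\qquad m_j^-=m_j-m_j^+,\qquad m_{j+1}=\eta_j*m_j^-.$$
These functions take values in $[0,1]$, are supported in $B_3$, and vanish for large $j$. Since $\phi_j*m_j=\phi_j*m_j^++\phi_{j+1}*m_{j+1}$, we have
$$\sum_j\phi_j*m_j^+=\phi_0*m_0=1\quad\text{on }B_1.$$
Let $v=\sum_j\phi_j*(c\,m_j^+)$. For $x\in B_1$, the value $v(x)$ is an average of values $c(z)$ with $\|x-z\|<r(z)$. By (13), $v\ge f$ on $\operatorname{supp}\mu$ and $v\le h$ on $\operatorname{supp}\nu$. Consequently,
$$W_p^p(\mu,\nu)\le\int v\,d(\mu-\nu).$$

Substituting $m_j^+=m_j-m_j^-$ and regrouping gives $v=\sum_{j\ge0}\phi_j*k_j$, where $k_0=c\,m_0$ and
$$k_{j+1}(z)=\int\eta_j(z-z')\,m_j^-(z')\,\big(c(z)-c(z')\big)\,dz'.$$
Wherever the integrand is nonzero, we have $r(z')\le2^{-j}$ and $\|z-z'\|\le2^{-j-1}$. Hence $r\le\frac32\,2^{-j}$ on $[z',z]$. By (14),
$$|k_j|\le(6\cdot2^{-j})^p\,\mathbf 1_{B_3}\qquad(j\ge0). \tag{18}$$
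We define
$$u=\sum_{j=0}^n\phi_j*k_j.$$
This function is smooth and supported in $B_4$, with $\|u\|_\infty\lesssim1$. Moreover, $\|v-u\|_\infty\le2(3\cdot2^{-n})^p$, which proves (10).

**Step 4: proof of (11).** Let
$$\gamma_j=(2^jr)^{p-1}\,\mathbf 1_{\{r\le2^{1-j}\}},$$
and let $\eta_{j,\tau}$ be the uniform probability density on $B_{\tau2^{-j-1}}$. Using (15) in the formula for $k_{j+1}$ gives
$$|k_{j+1}|\lesssim2^{-jp}\Big(\gamma_j+\int_0^1\eta_{j,\tau}*\gamma_j\,d\tau\Big). \tag{19}$$
At each point, the nonzero terms of the sequence $2^{j(s-p)}\gamma_j$ form a geometric progression with ratio $2^{s-1}\ge2$. Also $\gamma_j\le2^{p-1}\mathbf 1_{B_3}$. Hence
$$\sum_{j=0}^{n-1}2^{j(s-p)}\gamma_j\le2^p\,2^{n(s-p)}\,\mathbf 1_{B_3}. \tag{20}$$
This bound has no factor $n$, even when $p=s$.

Let $g=\Lambda^su$ and $q\in\{2,4\}$, and take $0\le F\in L^{q'}$. We use (17), then (18) for $j=0$ and (19)–(20) for the other terms. Since $\eta_{j,\tau}*MF\le M(MF)$ and $MF\le M(MF)$ almost everywhere, we obtain
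$$\int|g|F\lesssim d^s\sum_{j=0}^n2^{js}\int|k_j|\,MF\lesssim d^s2^{n(s-p)}\int_{B_3}M(MF).$$
Hölder's inequality, (F1) and $|B_3|\lesssim\omega$ now give
$$\|g\|_q\lesssim\omega^{1/q}d^s2^{n(s-p)}\qquad(q=2,4). \tag{21}$$

This bounds the first term in (9). For the second, fix $z\in B_1$ and split the integral at $\rho=9$. Hölder's inequality, first on $\mathbb S$ and then for the measure $d\rho/\rho$, gives
$$\int_0^9\rho^{d/2-1}\|g(z+\rho\,\cdot)\|_{L^2(\mathbb S)}\,d\rho\le\omega^{1/4}\Big(\int_0^9\rho^{d/3}\frac{d\rho}\rho\Big)^{3/4}\|g\|_4\lesssim\sqrt\omega\,d^s2^{n(s-p)}.$$
Since $\|u\|_1\lesssim\omega$, fact (F2) gives $|g(x)|\lesssim d^s\|x\|^{-d-s}$ for $\|x\|\ge8$. The integral over $\rho\ge9$ is therefore $\lesssim\sqrt\omega\,d^s$. This proves (11).

**Step 5: proof of (12).** This is the single-scale Plancherel estimate used in [3, 20]. For any test function $u$,
$$L(\theta,z)\le\|\psi_\theta'\|_\infty\le(2\pi)^{-d}\int_0^\infty|\hat u(\lambda\theta)|\lambda^d\,d\lambda.$$
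Apply this to $\phi_j*k_j$. The Cauchy–Schwarz inequality, Plancherel's theorem, (16) and (18) give
$$N_2(\phi_j*k_j)\lesssim\|k_j\|_2\Big(\int_0^\infty|\hat\phi_0(2^{-j}\lambda e_1)|^2\lambda^{d+1}\,d\lambda\Big)^{1/2}\lesssim\sqrt\omega\,d^s2^{j(s-p)}.$$
For $p<2$ we have $s-p\ge2-p\in(0,1]$, and so
$$\sum_{j=0}^n2^{j(s-p)}\le\frac{2^{n(s-p)}}{1-2^{-(2-p)}}\le\frac{2\cdot2^{n(s-p)}}{2-p}.$$
Summing over $j$ proves (12). ∎

### B.4 Completion of the proof

First let $p\le s$. The quantity $S_p$ satisfies the triangle inequality, and $S_p\le W_p$. By approximation in $W_p$, we may therefore assume that $\mu$ and $\nu$ have finite disjoint supports in $B_1$.

Insert the function $u$ of Lemma 3 into (8). If $p\ge2$, then $\beta=0$ and only (11) is needed. If $p<2$, the extra factor from (12) is
$$(2-p)^{-\beta}=(2-p)^{-(2-p)/p}\le e^{1/e}.$$
By (7) and $d\le2s$, there is thus a numerical constant $K_1\ge1$ such that, for every $n\ge0$,
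$$W_p^p\le4(3\cdot2^{-n})^p+K_1^s\,2^{n(s-p)}S_p.$$

Let $\varepsilon>K_1S_p^{1/s}$. If $\varepsilon\ge1$, then $W_p\le2\le2\varepsilon$. Otherwise, choose $n\ge0$ with $\varepsilon\le2^{-n}<2\varepsilon$. Then
$$W_p^p\le4(6\varepsilon)^p+\varepsilon^p\le(25\varepsilon)^p.$$
Letting $\varepsilon$ decrease gives $W_p\le KS_p^{1/s}$ with $K=25K_1$.

Next let $p>s$. Then $S_p=S_s$, and the case $p=s$ gives
$$W_p^p\le2^{p-s}W_s^s\le2^{p-s}K^sS_p\le K^pS_p.$$
This proves the first inequality in (2) for every $p\ge1$.

Finally, Theorem 1(a) gives $S_p\le\mathrm{maxSW}_p\le d\,\mathrm{DSW}_p$. Since $d^\alpha\le d^{2/(d+2)}\le2$, the second inequality in (2) follows. ∎
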